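\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Fmr}{\cF^{\rm mr}}
\newcommand{\Ffc}{\cF^{\rm fc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Minimax Rates of Deep Learning for\\ Speckle Regression with Unknown Correlation}
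\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speckle in coherent images is correlated across pixels, and the correlation is often unknown. For independent speckle, bounded additive noise and signals bounded away from zero, Jana (2026) showed that likelihood-based deep networks estimate a hierarchical composition of dimension-adjusted smoothness $\gamma>1/2$ with squared error $(\log n/n)^{2\gamma/(2\gamma+1)}$.

We let the Gaussian speckle have an arbitrary unknown correlation matrix $R$, and we allow any additive noise level $\sigma$ and any $\gamma>0$. If $\kappa$ bounds the operator norm of the entrywise square of $R$, the minimax risk is of exact order $1\wedge\{(\kappa+\sigma^4)/n\}^{2\gamma/(2\gamma+1)}$. A network fitted with the independence likelihood attains it, with no logarithmic loss and with no stationarity or mixing assumption. Thus square-summable correlations do not affect the rate, even when $\|R\|$ is of order $\sqrt n$. We also determine the exact rate when the signal may vanish. The main tool is a maximal inequality for the squares of a Gaussian vector that depends only on the covariance of those squares.
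\end{abstract}

\noindent{\it Keywords: Correlated speckle, Nonparametric regression, Deep neural networks, Gaussian chaos}

\section{Introduction}

\subsection{Motivation and problem formulation}

Radar, ultrasound and holographic systems record the reflectivity of a scene multiplied by a random interference pattern, called speckle. A grain of this pattern generally covers several pixels. Its size is traditionally measured by integrating the \emph{squared} correlation of the field \cite{Goodman}. This suggests that a sum of squared correlations should determine how much information an image carries. We prove a minimax version of this statement.

We observe
\begin{equation}\label{eq:model}
y_i=f^*(x_i)\xi_i+\tau_i,\quad i=1,\dots,n,\qquad \xi\sim N(0,R),\quad \tau\sim N(0,\sigma^2I),
\end{equation}
where $\xi$ and $\tau$ are independent and the features $x_i\in[0,1]^d$ are fixed. The correlation matrix $R$ is unknown and may be singular. Features may repeat, so multiple looks, and the real and imaginary parts of complex data, can be entered as separate observations. Writing $\circ$ for the entrywise product, we assume only that
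\begin{equation}\label{eq:kappa}
\|R\circ R\|\le\kappa .
\end{equation}
The matrix $2R\circ R$ is the covariance of the intensities $\xi_i^2$. Necessarily $\kappa\ge1$, and \eqref{eq:kappa} holds with $\kappa=\max_i\sum_jR_{ij}^2$.

Jana \cite{Jana} studied the case $R=I$, $\sigma=O(1)$, with $f^*$ a hierarchical composition that is bounded away from zero and has dimension-adjusted smoothness $\gamma>1/2$. The main theorem there shows that a minimizer of
\begin{equation}\label{eq:lik}
\ell(f)=\frac1n\sum_{i=1}^n\Big\{\frac{y_i^2}{f(x_i)^2+\sigma^2}+\log\big(f(x_i)^2+\sigma^2\big)\Big\}
\end{equation}
over ReLU networks has squared error $O((\log n/n)^{2\gamma/(2\gamma+1)})$. The removal of the logarithm and the dependence on $\sigma$ were left open.

That proof combines the Hanson--Wright inequality with a union bound. Under correlation, this method gives the effective sample size $n/\|R\|$. However, $\|R\circ R\|\le\|R\|$ by Schur's inequality, and the gap can be polynomial. If all off-diagonal correlations equal $n^{-1/2}$, then $\|R\circ R\|\le2$ and $\|R\|\ge\sqrt n$. On a square pixel lattice with $R_{ij}\asymp(1+|i-j|)^{-\alpha}$, $1<\alpha<2$, the first norm is bounded and the second is of order $n^{1-\alpha/2}$. Three questions arise.
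\begin{itemize}
\item Is the effective sample size $n/\|R\circ R\|$, even for a nonlinear estimator that searches an exponentially large class?
\item Can a network attain the exact minimax rate, uniformly in the correlation and in $\sigma$?
\item What happens when the scene contains dark regions?
\end{itemize}

\subsection{Our contributions}

Suppose that $b\le f^*\le1$ with $b\in[0,1/2]$. Let $\eps_n=\eps_n(\kappa,\sigma,b)$ be the minimum of $1$ and the positive root $\eps$ of
\begin{equation}\label{eq:root}
n\eps^{2+1/\gamma}=\kappa\vee\frac{\sigma^4}{(b\vee\eps)^2}.
\end{equation}
Explicitly, omitting the entry that contains $b$ when $b=0$,
\begin{equation}\label{eq:rate}
\eps_n^2=1\wedge\left[\Big(\frac\kappa n\Big)^{\frac{2\gamma}{2\gamma+1}}\vee\min\left\{\Big(\frac{\sigma^4}{nb^2}\Big)^{\frac{2\gamma}{2\gamma+1}},\Big(\frac{\sigma^4}{n}\Big)^{\frac{2\gamma}{4\gamma+1}}\right\}\right].
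\end{equation}
We show that $\eps_n^2$ is the minimax risk, up to constants free of $n,\kappa,\sigma$ and $b$.

\begin{enumerate}
\item \textbf{Likelihood estimation under unknown correlation.} For fixed $b>0$, minimizing \eqref{eq:lik} over a multiresolution network attains \eqref{eq:rate} for every design (Theorem~\ref{thm:main}). When $\gamma>1/2$, the estimator does not need to know $\kappa$. For the fully connected estimator of \cite{Jana} and independent speckle, we remove the logarithm and the restrictions on $\gamma$ and $\sigma$ (Theorem~\ref{thm:fc}).
\item \textbf{Vanishing signals.} The same networks, fitted by pairwise comparisons, attain \eqref{eq:rate} uniformly over $b\ge0$ (Theorem~\ref{thm:dark}).
\item \textbf{Matching lower bound.} No estimator improves on \eqref{eq:rate} for any well-spread design (Theorem~\ref{thm:lower}).
\item \textbf{A maximal inequality.} The upper bounds rest on Theorem~\ref{thm:max}. It bounds the maximum of many weighted sums of squared Gaussians, at the cost of the \emph{square root} of the log-cardinality, without using the operator norm of the Gaussian covariance.
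\end{enumerate}

\subsection{Related literature}

For independent speckle, Malekian, Xing and Maleki \cite{MXM} obtained the rate $\{(1\vee\sigma^4)/n\}^{2\beta/(2\beta+1)}$ for univariate H\"older signals bounded away from zero. Multivariate wavelet upper bounds appear in \cite{Chesneau}. Network estimation of compositions under additive noise was developed in \cite{SH,KL}. Nagler \cite{Nagler} recently proved an entropy-optimal approximation theorem and used it to remove the logarithm in additive H\"older regression. We use his theorem, and it is the reason the logarithm of \cite{Jana} disappears in the independent case.

Squared correlations govern sums of even functions of a stationary Gaussian sequence \cite{BM}; see \cite{MZ} for recent maximal inequalities for partial sums. Kernel estimators of a variance function under long memory are studied in \cite{GK,KW}. The closest work on multiplicative noise is by Benhaddou \cite{Benhaddou}, whose Laguerre series estimator keeps its independent-noise rate when the long-memory parameters are at least $1/2$. These estimators are built from explicit linear statistics of the squared data. For compositions we need a bound that is uniform over a nonlinear class. Such bounds are available under mixing \cite{DM}, which \eqref{eq:kappa} does not assume.

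Our comparison criterion follows the Hellinger-type tests of Baraud \cite{Baraud} and uses the function $(x-1)/(x+1)$ from $\rho$-estimation \cite{BB}. A change of rate near the zeros of the signal is known in related nonlinear models \cite{RS}.

\subsection{Notations}

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm and $\preceq$ is the semidefinite order. For vectors, $\ip gh_n=\ip gh/n$ and $\|g\|_n^2=\ip gg_n$. Products, quotients and absolute values of vectors are coordinatewise. In these expressions a function stands for its vector of values at $x_1,\dots,x_n$. We write $\cN(\eta,\cT)$ for the $\eta$-covering number in the supremum norm, $[z]_a^{a'}$ for $(z\vee a)\wedge a'$, and $\Tr_a(z)$ for $[z]_{-a}^a$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that never depend on $n,d,R,\kappa,\sigma$ or the design, and that depend on $b$ only where stated.

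\subsection{Organization of the paper}

Section~\ref{sec:theory} gives the definitions and results. Section~\ref{sec:overview} states the maximal inequality and explains its role. The appendices contain the proofs.

\section{Theoretical contributions}\label{sec:theory}

\subsection{Definitions for the target functions and the network estimators}

\begin{definition}[Smooth functions and hierarchical compositions \cite{KL}]
Let $r=\lceil\beta\rceil-1$. A function $g:\R^p\to\R$ is $(\beta,C_0)$-smooth if its partial derivatives of order at most $r$ are bounded by $C_0$, and those of order $r$ are $(\beta-r)$-H\"older with constant $C_0$.

Fix $C_0\ge1$ and a finite set $\cP\subset[1,\infty)\times\mathbb N$. The class $\cH(d,1,\cP)$ consists of the $(\beta,C_0)$-smooth functions of $p$ coordinates of $x\in[0,1]^d$, with $(\beta,p)\in\cP$. For $l\ge2$, the class $\cH(d,l,\cP)$ consists of the functions $g(f_1,\dots,f_p)$ with $g$ being $(\beta,C_0)$-smooth, $(\beta,p)\in\cP$ and $f_j\in\cH(d,l-1,\cP)$. The dimension-adjusted smoothness is
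\[
\gamma=\beta^*/d^*,\qquad(\beta^*,d^*)\in\argmin_{(\beta,p)\in\cP}\beta/p .
\]
We put $\cH_b=\{f\in\cH(d,l,\cP):b\le f\le1\}$.
\end{definition}

The upper bound $1$ is a normalization, obtained by rescaling $y$ and $\sigma$. A member of $\cH(d,l,\cP)$ depends on at most $p_{\max}^l$ coordinates, where $p_{\max}$ is the largest $p$ in $\cP$. Fix a constant $s$ with $d\wedge p_{\max}^l\le s\le d$. For constant $d$ one can take $s=d$.

\begin{definition}[Deep ReLU networks]
Fix a depth $L$ and a constant $A\ge1$. We denote by $\cG_N$ the class of fully connected ReLU networks $\R^s\to\R$ with $L$ hidden layers of width $N$, whose weights and biases are bounded by $N^A$ in absolute value.
\end{definition}

\begin{lemma}[Approximation]\label{lem:approx}
There are constants $L_0$, $C_1$ and $N_0\ge2$ with the following property. Let $L\ge L_0$, $N\ge N_0$ and $f\in\cH(d,l,\cP)$, and let $\cJ$ be a set of $s$ coordinates containing those used by $f$. Then some $g\in\cG_N$ satisfies $\sup_{x\in[0,1]^d}|g(x_\cJ)-f(x)|\le C_1(N^2\log N)^{-\gamma}$.
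\end{lemma}

Appendix~\ref{app:tech} derives this from \cite{Nagler}. For $\delta\in(0,1]$, let $N(\delta)$ be the least $N\ge N_0$ for which the error bound is at most $\delta$. Then
\begin{equation}\label{eq:width}
N(\delta)^2\log N(\delta)\asymp\delta^{-1/\gamma},\qquad\log N(\delta)\asymp\log(e/\delta).
\end{equation}

\begin{definition}[Fully connected and multiresolution classes]
Let $J_\delta=\lceil\log_2(1/\delta)\rceil$. With $\cJ$ ranging over all sets of $s$ coordinates, define
\begin{align*}
\Ffc_\delta&=\Big\{x\mapsto[g(x_\cJ)]_{b\vee\delta}^1:\ g\in\cG_{N(\delta)}\Big\},\\
\Fmr_\delta&=\Big\{x\mapsto\Big[\sum_{j=0}^{J_\delta}\Tr_{3\cdot2^{-j}}\big(g_j(x_\cJ)\big)\Big]_{b\vee\delta}^1:\ g_j\in\cG_{2N(2^{-j})}\Big\}.
\end{align*}
\end{definition}

A member of $\Fmr_\delta$ is itself a ReLU network of constant depth and width $O(N(\delta))$. It has parallel branches, and the wider branches are restricted to smaller corrections. Both classes are compact in the supremum norm, so the minimizers below exist.

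\subsection{Error upper bounds for the network estimators}

\begin{assumption}\label{as:model}
The data follow \eqref{eq:model} and \eqref{eq:kappa}, with $f^*\in\cH_b$, $b\in[0,1/2]$ and known $\sigma\ge0$. The depth $L\ge L_0$ is a constant. The design is arbitrary.
\end{assumption}

Fix $c_0>0$ and $\theta\in(0,1)$. We call $\eps\in(0,1]$ \emph{admissible} if $\log d\le c_0\eps^{-\theta/\gamma}$. For constant $d$ this is no restriction. When $\eps$ decays polynomially in $n$, it allows $d$ to be exponential in a power of $n$. We say that $\hat f$ \emph{has accuracy $\eps$} if
\begin{equation}\label{eq:acc}
\PP\big(\|\hat f-f^*\|_n>Cu\eps\big)\le2\exp\big(-u\,\eps^{-\theta/(2\gamma)}\big)\qquad\text{for all }u\ge1 .
\end{equation}
This implies $\E\|\hat f-f^*\|_n^2\lesssim\eps^2$.

\begin{theorem}[Error upper bound under unknown correlation]\label{thm:main}
Let Assumption~\ref{as:model} hold with $b>0$, and let $\eps_n=\eps_n(\kappa,\sigma,b)$ be admissible. Take $\delta=\eps_n$. Then any minimizer $\hat f$ of \eqref{eq:lik} over $\Fmr_\delta$ has accuracy $\eps_n$, with a constant depending on $b$. In particular,
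\[
\E\|\hat f-f^*\|_n^2\lesssim\Big(\frac{\kappa+\sigma^4}{n}\Big)^{\frac{2\gamma}{2\gamma+1}} .
\]
If $\gamma>1/2$, the same holds for $\delta=\eps_n(1,\sigma,b)$, which does not depend on $\kappa$.
\end{theorem}

\begin{theorem}[Error upper bound for fully connected networks]\label{thm:fc}
Let Assumption~\ref{as:model} hold with $b>0$. Let
\[
V\ge\min\big\{\|R\|+\sigma^4,\ (\kappa+\sigma^4)\log^4(en)\big\},\qquad\eps=1\wedge(V/n)^{\gamma/(2\gamma+1)},
\]
and suppose that $\eps$ is admissible. Then any minimizer of \eqref{eq:lik} over $\Ffc_\eps$ has accuracy $\eps$, with a constant depending on $b$.
\end{theorem}

\begin{remark}[Comparison with the independent case]
For $R=I$, $\sigma=O(1)$ and $s=d$, the estimator of Theorem~\ref{thm:fc} is that of \cite[Theorem 1]{Jana}, with the slightly smaller width $n^{1/(4\gamma+2)}/\sqrt{\log n}$. Its squared error is $O(n^{-2\gamma/(2\gamma+1)})$, outside an event of probability exponentially small in a power of $n$. The same bound holds in the range $d\le n^{c}$ of \cite[Theorem 2]{Jana}, with subset selection in place of the penalty used there.
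\end{remark}

When $b$ is small, the likelihood weights bright and dark pixels very differently. We then compare two positive candidates $g,h$ through
\begin{equation}\label{eq:T}
T(g,h)=\Big\langle\frac{g-h}{g+h},\ y^2-\sigma^2-\frac{g^2+h^2}{2}\Big\rangle_n=-T(h,g).
\end{equation}
A positive value favours $g$.

\begin{theorem}[Error upper bound for signals that may vanish]\label{thm:dark}
Let Assumption~\ref{as:model} hold, let $\eps_n$ be admissible, and choose $\delta$ in either of the ways allowed in Theorem~\ref{thm:main}. Then any
\[
\tilde f\in\argmin_{h\in\Fmr_\delta}\ \max_{g\in\Fmr_\delta}T(g,h)
\]
has accuracy $\eps_n$, with a constant that does not depend on $b\in[0,1/2]$.
\end{theorem}

\begin{remark}[Random features]
Suppose that the $x_i$ are drawn independently from a law $Q$, independently of the noise. The three risk bounds then hold in $L^2(Q)$ as well. Indeed, for accuracy $\eps<1$, Lemma~\ref{lem:class} below gives an $\eps$-net of log-cardinality $O(\eps^{-1/\gamma})=O(n\eps^2)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every net element $h$ satisfies $\|h-f^*\|_{L^2(Q)}^2\le2\|h-f^*\|_n^2+C(\eps^2+t/n)$. Apply this to the element nearest to the estimator.
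\end{remark}

\subsection{Impossibility result under correlated speckle}

\begin{assumption}\label{as:design}
We have $d\ge d^*$, and there is a constant $c_1\in(0,1]$ such that the following holds for every positive integer $M$ with $m=M^{d^*}\le n^{1/(2\gamma+1)}$. Project the design onto its first $d^*$ coordinates and divide $[0,1]^{d^*}$ into $m$ equal cubes. Then each cube contains at most $n/(c_1m)$ points, and the concentric cube with half the side length contains at least $c_1n/m$ points.
\end{assumption}

For large $n$ this holds when the projected design is a regular grid. It holds with probability tending to one for independent uniform features.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let Assumption~\ref{as:design} hold, and let $C_0$ exceed a constant depending only on $\cP$. There is $c'>0$, depending only on $\cP$ and $c_1$, such that for all $\kappa\ge1$, $\sigma\ge0$ and $b\in[0,1/2]$,
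\[
\inf_{\hat f}\ \sup_{f^*\in\cH_b}\ \sup_{R:\,\|R\circ R\|\le\kappa}\E\|\hat f-f^*\|_n^2\ge c'\eps_n^2(\kappa,\sigma,b).
\]
\end{theorem}

Together, Theorems~\ref{thm:dark} and~\ref{thm:lower} show that the minimax risk is of order $\eps_n^2$ whenever $\eps_n$ is admissible.

\begin{remark}[Speckle versus additive noise]
In the setting of \cite{Jana}, speckle and additive noise give the same rate. Outside that setting either can be the harder problem. Take a twice differentiable signal on a regular grid in $[0,1]$, with correlations of order $|i-j|^{-\alpha}$ and $1/2<\alpha<1$. Additive noise gives the rate $n^{-4\alpha/(4+\alpha)}$ \cite{HH}, whereas Theorem~\ref{thm:main} gives the faster rate $n^{-4/5}$ for $\sigma=O(1)$. In the other direction, $R=I$, $b=0$ and $\sigma=1$ give the rate $n^{-2\gamma/(4\gamma+1)}$, which is slower than the additive one.
\end{remark}

\begin{remark}[Scope]
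As in \cite{Jana}, the estimators are global optimizers and use the values of $\gamma$ and $\sigma$. The lower bound is a worst case over the unknown $R$, and a particular $R$ may permit a faster rate. We do not know whether the logarithm in the second choice of $V$ in Theorem~\ref{thm:fc} is necessary for fully connected networks.
\end{remark}

\section{Proof overview via a maximal inequality for squared Gaussians}\label{sec:overview}

Both \eqref{eq:lik} and \eqref{eq:T} are affine in $y^2$. Their fluctuations are therefore weighted sums of centered squares. Throughout this section,
\[
z\sim N(0,S)\ \text{in }\R^n,\qquad\zeta_i=z_i^2-S_{ii},\qquad\|S\circ S\|\le V .
\]
For any positive semidefinite $\Gamma$ and any vector $h$,
\begin{equation}\label{eq:HS}
\|\Gamma^{1/2}\diag(h)\Gamma^{1/2}\|_{HS}^2=h^\top(\Gamma\circ\Gamma)h .
\end{equation}
The Hanson--Wright inequality \cite{RV} states that, for a standard Gaussian vector $G$, a symmetric matrix $B$ and $H>0$, with probability at least $1-2e^{-H}$,
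\begin{equation}\label{eq:HW}
|G^\top BG-\E G^\top BG|\le C\big(\sqrt H\,\|B\|_{HS}+H\|B\|\big).
\end{equation}
For $e^H$ weight vectors $h$, the first term gives $\sqrt{VH}\|h\|_2$, which is the size we want. The second gives $H\|S\|\|h\|_\infty$, which can be much larger. The next result removes it.

\begin{theorem}[Maximal inequality]\label{thm:max}
Let $\cT\subset[-a,a]^n$ be finite, let $D\ge1$ be an integer and let $t\ge1$. With probability at least $1-e^{-t}$, all $g\in\cT$ satisfy
\[
|\ip g\zeta_n|\le CD^2\sqrt{\frac Vn}\,\big(\sqrt{\log|\cT|}+t\big)\big(\|g\|_n+2^{-D}a\big),
\]
where $C$ is an absolute constant.
\end{theorem}

A union bound cannot prove this, because a single sum $\ip g\zeta$ may have exponential tails. We split $z$ at an eigenvalue threshold adapted to the size of the entries of $g$. The part with small eigenvalues can afford the union bound. The part with large eigenvalues has small coordinate variances, and we control it on an event that does not involve $\cT$.

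Used once, at resolution $\eps$, Theorem~\ref{thm:max} loses a power of $D\asymp\log(1/\eps)$. The following chained version moves that loss to the coarse scales.

\begin{lemma}[Chaining]\label{lem:chain}
Let $\cT\subset[-1,1]^n$ satisfy $\log\cN(2^{-k},\cT)\le H_k$ for $k\ge1$, with $H_k$ nondecreasing. Let $J\ge0$ be an integer and let $t\ge1$. With probability at least $1-e^{-t}$, all $g\in\cT$ satisfy
\[
|\ip g\zeta_n|\le C\sqrt{\frac Vn}\big(\|g\|_n+2^{-J}\big)\Big\{\sum_{k=1}^J(J-k+1)^2\sqrt{H_k}+\sum_{k>J}2^{J-k}\sqrt{H_k}+(J+1)^4t\Big\}.
\]
\end{lemma}

The multiresolution class is designed so that $H_k$ grows geometrically up to $k=J$. The first sum is then of the order of its last term.

\begin{lemma}[The two network classes]\label{lem:class}
Let $\delta\in(0,1]$ and $f^*\in\cH_b$. Each of $\Ffc_\delta$ and $\Fmr_\delta$ contains a function $g$ with $\|g-f^*\|_\infty\le\delta$. Moreover, for integers $k\ge1$,
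\begin{align}
\log\cN(2^{-k}\delta,\Ffc_\delta)&\lesssim\log d+k\,\delta^{-1/\gamma},\label{eq:entfc}\\
\log\cN(2^{-k},\Fmr_\delta)&\lesssim\log d+2^{(k\wedge J_\delta)/\gamma}\{1+(k-J_\delta)_+\}.\label{eq:entmr}
\end{align}
\end{lemma}

These three results are proved in Appendix~\ref{app:tech}. The upper bounds follow by comparing the fluctuation of each criterion with the curvature of its expectation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\eps=\eps_n$. The loss is at most $1$, so we may assume $\eps<1$. For both choices of $\delta$ we have $\delta\le\eps$, and \eqref{eq:root} gives
\begin{equation}\label{eq:budget}
\kappa\le n\eps^{2+1/\gamma},\qquad\sigma^4\le\frac{\sigma^4}{(b\vee\delta)^2}\le n\delta^{2+1/\gamma}\le n\eps^{2+1/\gamma}.
\end{equation}
Fix $u\ge1$ and put $t=u\eps^{-\theta/(2\gamma)}$. Let $g\in\Fmr_\delta$ be the deterministic approximant from Lemma~\ref{lem:class}.

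\subsection{Controlling the estimation error}

The constant in the next lemma does not depend on $b$, and $b=0$ is allowed.

\begin{lemma}\label{lem:noise}
Let $z\sim N(0,S)$ with $\|S\circ S\|\lesssim n\eps^{2+1/\gamma}$, and let $\zeta=z^2-\E z^2$. Let $\varphi_i:[b\vee\delta,1]\to\R$ be deterministic and $1$-Lipschitz, with $\varphi_i(g(x_i))=0$. Put $q(h)=(\varphi_i(h(x_i)))_{i\le n}$. With probability at least $1-e^{-t}$, all $h\in\Fmr_\delta$ satisfy
\begin{equation}\label{eq:noise}
|\ip{q(h)}\zeta_n|\le Cu\eps\big(\|h-g\|_n+\eps\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|q(h)|\le|h-g|\le1$, and the set of vectors $q(h)$ inherits the bound \eqref{eq:entmr}. Apply Lemma~\ref{lem:chain} with $J=J_\eps\le J_\delta$.

For all $k$ we have $H_k\lesssim\log d+2^{k/\gamma}$. Hence the sum over $k\le J$ is $O((J+1)^3\sqrt{\log d}+2^{J/(2\gamma)})$. If $\gamma>1/2$, the same bound on $H_k$ shows that the sum over $k>J$ is $O(\sqrt{\log d}+2^{J/(2\gamma)})$. If $\delta=\eps$, this conclusion holds for every $\gamma$, because then $H_k\lesssim\log d+2^{J/\gamma}(1+k-J)$ for $k>J$.

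Since $\eps$ is admissible and $\theta<1$, we have $(J+1)^4(\sqrt{\log d}+t)\lesssim u\eps^{-1/(2\gamma)}$. The expression in braces in Lemma~\ref{lem:chain} is therefore $O(u\eps^{-1/(2\gamma)})$. Finally, $\sqrt{V/n}\lesssim\eps^{1+1/(2\gamma)}$ and $2^{-J}\le\eps$.
\end{proof}

We use the lemma with $z=y$. With $F=\diag(f^*(x_i))$, the covariance of $y$ is $S=FRF+\sigma^2I$, and
\begin{equation}\label{eq:SS}
S\circ S=F^2(R\circ R)F^2+2\sigma^2F^2+\sigma^4I,\qquad\|S\circ S\|\le2(\kappa+\sigma^4).
\end{equation}
By \eqref{eq:budget}, the hypothesis on $S$ holds.

\subsection{Curvature of the expected likelihood}

In the rest of this appendix, constants may depend on $b$. Put $v_h=h^2+\sigma^2$ and $\bar v=1+\sigma^2$. For $b\le h\le1$ we have $b^2\bar v\le v_h\le\bar v$. Let $\bar\ell=\E\ell$, which does not depend on $R$. Then $\ell(h)=\bar\ell(h)+\ip{1/v_h}\zeta_n$, and
\[
\bar\ell(h)-\bar\ell(f^*)=\frac1n\sum_i(\rho_i-1-\log\rho_i),\qquad\rho=v_{f^*}/v_h\in[b^2,b^{-2}]^n .
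\]
On this interval $\rho_i-1-\log\rho_i\asymp(\rho_i-1)^2$. Also $|\rho-1|=|f^*-h|(f^*+h)/v_h\asymp|f^*-h|/\bar v$. Hence
\begin{equation}\label{eq:curv}
\bar v^2\{\bar\ell(h)-\bar\ell(f^*)\}\asymp\|h-f^*\|_n^2 .
\end{equation}

\subsection{Combining the bounds}

The inequality $\ell(\hat f)\le\ell(g)$ and \eqref{eq:curv} give
\[
\|\hat f-f^*\|_n^2\lesssim\|g-f^*\|_n^2+\big|\ip{\bar v^2(1/v_g-1/v_{\hat f})}\zeta_n\big| .
\]
The map $a\mapsto\bar v^2/(a^2+\sigma^2)$ is $2b^{-4}$-Lipschitz on $[b,1]$, so Lemma~\ref{lem:noise} applies after division by $2b^{-4}$. Since $\|g-f^*\|_n\le\eps$, with probability at least $1-e^{-t}$,
\[
\|\hat f-f^*\|_n^2\lesssim\eps^2+u\eps\big(\|\hat f-f^*\|_n+\eps\big).
\]
Thus $\|\hat f-f^*\|_n\lesssim u\eps$, which is \eqref{eq:acc}. The bound on the risk follows from \eqref{eq:rate}.\qed

\section{Proof of Theorem~\ref{thm:fc}}

We may assume $\eps<1$, so that $V=n\eps^{2+1/\gamma}$. We may also take $\kappa=\|R\circ R\|\le\|R\|$. Then \eqref{eq:SS} gives $\|S\circ S\|\le2V$ for the covariance $S$ of $y$. Let $g\in\Ffc_\eps$ be the approximant, and define $t$ and $q(h)$ as in Appendix~\ref{app:main}. It suffices to prove \eqref{eq:noise} over $\Ffc_\eps$ with probability at least $1-2e^{-t}$, since the rest of that appendix is unchanged.

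By \eqref{eq:entfc} and admissibility, the vectors $q=q(h)$ have an $\eps$-net in $[-1,1]^n$ of log-cardinality $O(\eps^{-1/\gamma})$. Let $\pi q$ be a nearest net point. The set of vectors $(q-\pi q)/\eps$ lies in $[-1,1]^n$ and has $H_k\lesssim k\eps^{-1/\gamma}$. Lemma~\ref{lem:chain} with $J=0$ shows that, with probability at least $1-e^{-t}$, all $q$ satisfy
\[
|\ip{q-\pi q}\zeta_n|\lesssim\eps\sqrt{V/n}\,\big(\eps^{-1/(2\gamma)}+t\big)\lesssim u\eps^2 .
\]

It remains to treat the net points. Suppose first that $V\ge\|R\|+\sigma^4$. Then $\|S\|\le\|R\|+\sigma^2\le2V$. Use \eqref{eq:HS}, \eqref{eq:HW} and a union bound, with $H=Cu\eps^{-1/\gamma}$. With probability at least $1-e^{-t}$, all net points satisfy
\[
|\ip{\pi q}\zeta_n|\lesssim\sqrt{VH/n}\,\|\pi q\|_n+VH/n\lesssim u\eps(\|\pi q\|_n+\eps).
\]
Suppose instead that $V\ge(\kappa+\sigma^4)\log^4(en)$. Take $D=J_\eps\lesssim\log(en)$, so that $D^4\|S\circ S\|\lesssim V$. Then Theorem~\ref{thm:max} with $a=1$ gives the same final bound. In both cases $\|\pi q\|_n\le\|h-g\|_n+\eps$, and \eqref{eq:noise} follows.\qed

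\section{Proof of Theorem~\ref{thm:dark}}

Take $\eps<1$, $u$, $t$ and $g$ as at the start of Appendix~\ref{app:main}. Since $g\ge\delta$ and $|g-f^*|\le\delta$, we have $f^*\le2g$.

Put $z=y/\sqrt g$ and $\zeta=z^2-\E z^2$. With $K=\diag(f^{*2}/g)\preceq2I$, the covariance $S$ of $z$ satisfies
\[
S\circ S=K(R\circ R)K+\diag\big((2\sigma^2f^{*2}+\sigma^4)/g^2\big).
\]
By \eqref{eq:budget} and $2\sigma^2\le\kappa+\sigma^4$,
\[
\|S\circ S\|\le4\kappa+8\sigma^2+\frac{\sigma^4}{(b\vee\delta)^2}\lesssim n\eps^{2+1/\gamma}.
\]

Substituting $y^2-\sigma^2=f^{*2}+g\zeta$ in \eqref{eq:T} gives
\[
T(g,h)=\frac12\|g-h\|_n^2+\Big\langle g-h,\ (f^*-g)\frac{f^*+g}{g+h}\Big\rangle_n+\Big\langle\frac{g(g-h)}{g+h},\zeta\Big\rangle_n .
\]
The middle term is at most $3\delta\|g-h\|_n$ in absolute value, because $f^*+g\le3g$. For a fixed number $g_i>0$, the map $a\mapsto g_i(g_i-a)/(g_i+a)$ vanishes at $g_i$ and is $2$-Lipschitz on $[0,\infty)$. So Lemma~\ref{lem:noise} bounds the last term. With probability at least $1-e^{-t}$,
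\[
T(g,h)\ge\tfrac14\|g-h\|_n^2-Cu^2\eps^2\qquad\text{for all }h\in\Fmr_\delta .
\]
On this event, antisymmetry gives $\max_hT(h,g)\le Cu^2\eps^2$. By the definition of $\tilde f$,
\[
\tfrac14\|g-\tilde f\|_n^2-Cu^2\eps^2\le T(g,\tilde f)\le\max_hT(h,\tilde f)\le\max_hT(h,g)\le Cu^2\eps^2 .
\]
Hence $\|\tilde f-f^*\|_n\lesssim u\eps$. No constant depended on $b$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Auxiliary results}

We use Assouad's lemma with Pinsker's inequality \cite[Theorem 2.12 and Lemma 2.5]{Tsybakov}. Let $P_\omega$, $\omega\in\{0,1\}^m$, be probability laws. Suppose that any two laws whose indices differ in one bit have Kullback--Leibler divergence at most $1/2$ in some direction. Then every estimator of $\omega$ has expected Hamming loss at least $m/4$ at some $\omega$. We also use
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(N(0,\rho v)\,\|\,N(0,v)\big)=\tfrac12(\rho-1-\log\rho)\le\tfrac14(\rho-1)^2,\qquad\rho\ge1 .
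\end{equation}

\subsection{Proof details}

Put $\eps=\eps_n$, $M=\lfloor\eps^{-1/\beta^*}\rfloor$, $m=M^{d^*}$ and $\eta=c\eps$, where $c\le1/4$ is a small constant. Since $\kappa\ge1$,
\[
2^{-d^*}\eps^{-1/\gamma}\le m\le\eps^{-1/\gamma}\le n^{1/(2\gamma+1)} .
\]
By Assumption~\ref{as:design}, each cube contains at most $\bar n=2^{d^*}n\eps^{1/\gamma}/c_1$ points.

Fix a $C^\infty$ function $\phi$ with values in $[0,1]$, supported in the interior of the unit cube and equal to $1$ on the concentric cube of side $1/2$. Let $\phi_j$ be its copy rescaled to the $j$th cube. By \eqref{eq:root}, at least one of the following cases occurs. In each we construct hypotheses $(f_\omega,R_\omega)$.

\emph{Case 1: $n\eps^{2+1/\gamma}(b\vee\eps)^2\le\sigma^4$.} Take $R_\omega=I$ and $f_\omega=b+\eta\sum_j\omega_j\phi_j$. Switching one bit from $0$ to $1$ multiplies at most $\bar n$ variances by factors between $1$ and $1+3\eta(b\vee\eps)/\sigma^2$. By \eqref{eq:KL}, the divergence is $O(\bar n\eta^2(b\vee\eps)^2/\sigma^4)=O(c^2)$.

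\emph{Case 2: $n\eps^{2+1/\gamma}\le\kappa\le2$.} Take $R_\omega=I$ and $f_\omega=\frac12+\eta\sum_j\omega_j\phi_j$. The factors are now at most $1+8\eta$, so the divergence is $O(\bar n\eta^2)=O(c^2)$.

\emph{Case 3: $n\eps^{2+1/\gamma}\le\kappa$ and $\kappa>2$.} We let a single Gaussian variable carry each bump. Viewing $\phi_j$ as a vector in $\R^n$, put
\[
\Sigma_\omega=\tfrac14I+\eta\sum_j(1+\omega_j)\phi_j\phi_j^\top,\qquad f_\omega=\Big(\tfrac14+\eta\sum_j(1+\omega_j)\phi_j^2\Big)^{1/2}.
\]
Let $F_\omega=\diag(f_\omega(x_i))$ and $R_\omega=F_\omega^{-1}\Sigma_\omega F_\omega^{-1}$. This is a correlation matrix. Its off-diagonal entries lie in $[0,8\eta]$ and vanish between different cubes. Bounding the operator norm by the largest row sum gives, for small $c$,
\[
\|R_\omega\circ R_\omega\|\le1+64\eta^2\bar n\le1+Cc^2\kappa\le\kappa .
\]
The law of $y$ is $N(0,\Sigma_\omega+\sigma^2I)$. The vectors $\phi_j$ are orthogonal, so these covariances have common eigenvectors. Switching bit $j$ from $0$ to $1$ changes only the eigenvalue in direction $\phi_j$, and multiplies it by a factor in $[1,2]$. By \eqref{eq:KL}, the divergence is at most $1/4$.

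\emph{Membership in the class.} In every case $b\le f_\omega\le1$. Moreover, $f_\omega$ is a constant plus $\eta$ times a sum of disjointly supported rescaled profiles. The profile is $\omega_j\phi$ in Cases 1 and 2. In Case 3 it is
\[
\frac{(1+\omega_j)\phi^2}{\frac12+\{\frac14+\eta(1+\omega_j)\phi^2\}^{1/2}} .
\]
Each derivative of these profiles is bounded uniformly in $\eta\le1/4$. Since $\eta M^{\beta^*}\le c$, the function $f_\omega$ is $(\beta^*,1)$-smooth for small $c$, and so lies in $\cH(d,1,\cP)$. To reach level $l$, compose it $l-1$ times with a fixed compactly supported $C^\infty$ function that equals its first argument on $[0,1]^{d^*}$. That function is $(\beta^*,C_0)$-smooth for large $C_0$. Thus $f_\omega\in\cH_b$.

\emph{Separation.} If $\omega_j\ne\omega_j'$, then $|f_\omega-f_{\omega'}|\ge\eta/2$ on the inner part of cube $j$. So $\|f_\omega-f_{\omega'}\|_n^2$ is at least $c_1\eta^2/(4m)$ times the Hamming distance. Given $\hat f$, let $f_{\hat\omega}$ be a nearest hypothesis. Then $\|\hat f-f_\omega\|_n\ge\frac12\|f_{\hat\omega}-f_\omega\|_n$. For small $c$, Assouad's lemma yields
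\[
\max_\omega\E_\omega\|\hat f-f_\omega\|_n^2\ge\frac{c_1\eta^2}{64}=\frac{c_1c^2}{64}\,\eps_n^2 .
\]
This proves the theorem.\qed

\section{Proofs of the technical results}\label{app:tech}

\subsection{Proof of Theorem~\ref{thm:max}}

Rescaling $z$ and $\cT$, we may assume $V=a=1$.

\emph{Step 1: weights.} A bound on the operator norm does not bound each row sum of $S\circ S$, so we introduce weights as in Schur's test. Put
\[
w=\sum_{k\ge0}2^{-k}(S\circ S)^k\mathbf 1,\qquad W=\diag(w).
\]
The matrix $S\circ S$ has nonnegative entries and norm at most $1$. Therefore
\begin{equation}\label{eq:w}
w_i\ge1,\qquad\|w\|_2\le2\sqrt n,\qquad\sum_jS_{ij}^2w_j=2(w_i-1)\le2w_i .
\end{equation}

\emph{Step 2: spectral splitting.} Fix $\lambda>0$. Let $P$ be the spectral projection of $\tilde S=W^{1/2}SW^{1/2}$ onto its eigenvalues in $[0,\lambda]$. Put $z'=W^{-1/2}PW^{1/2}z$ and $z''=z-z'$. These Gaussian vectors are independent, and their covariances satisfy $S'+S''=S$. We claim that
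\begin{equation}\label{eq:split}
S'\preceq\lambda W^{-1},\qquad S''_{ii}\le2w_i/\lambda,\qquad\|S'\circ S'\|\le1,\qquad\|S''\circ S''\|\le1 .
\end{equation}
The first claim restates $P\tilde S\preceq\lambda I$. For the second, $(I-P)\tilde S\preceq\tilde S^2/\lambda$ gives $S''\preceq SWS/\lambda$, and \eqref{eq:w} bounds the diagonal. For the third, $S\circ S-S'\circ S'=S''\circ(S+S')\succeq0$ by the Schur product theorem. The fourth follows in the same way.

\emph{Step 3: one event controls $z''$ for all weight vectors.} Put $\mu_i=(8Dw_i/\lambda)^{1/2}$ and $Y_\lambda=\|(|z''|-\mu)_+\|_4$. For $Z\sim N(0,1)$ and $x\ge0$, a shift of the Gaussian density gives $\E(|Z|-x)_+^4\le3e^{-x^2/2}$. Using this with $x^2=4D$, together with \eqref{eq:w} and \eqref{eq:split},
\[
\E Y_\lambda^4\le3e^{-2D}\sum_i(2w_i/\lambda)^2\le48\,n\,e^{-2D}/\lambda^2 .
\]
For any unit vector $e$, \eqref{eq:HS} and \eqref{eq:split} give
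\[
\|(S'')^{1/2}e\|_4^2=\sup_{\|h\|_2=1}e^\top(S'')^{1/2}\diag(h)(S'')^{1/2}e\le\sup_{\|h\|_2=1}\{h^\top(S''\circ S'')h\}^{1/2}\le1 .
\]
Thus $Y_\lambda$ is distributed as a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration \cite[Theorem 5.6]{BLM}, $Y_\lambda\le\E Y_\lambda+\sqrt{2t'}$ with probability at least $1-e^{-t'}$, for any $t'>0$. Put $r_0=2^{-D}\sqrt n$. On this event, $Y_\lambda^2\le14r_0/\lambda+4t'$.

Now $(z_i'')^2\le2\mu_i^2+2(|z_i''|-\mu_i)_+^2$. By the Cauchy--Schwarz inequality, on the same event and simultaneously for \emph{all} $h\in\R^n$,
\begin{equation}\label{eq:U}
U(h):=\sum_i|h_i|(z_i'')^2\le\frac{16D}{\lambda}\ip{|h|}w+\|h\|_2\Big(\frac{28r_0}\lambda+8t'\Big).
\end{equation}

\emph{Step 4: a fixed weight vector.} Let $|h_i|\le\alpha w_i$ for all $i$, and let $H>0$. Write
\[
\ip h\zeta=\ip h{(z')^2-\E(z')^2}+2\ip h{z'z''}+\ip h{(z'')^2-\E(z'')^2}.
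\]
For the first term, take $B=(S')^{1/2}\diag(h)(S')^{1/2}$. By \eqref{eq:HS} and \eqref{eq:split}, we have $\|B\|_{HS}\le\|h\|_2$ and $\|B\|\le\alpha\|W^{1/2}S'W^{1/2}\|\le\alpha\lambda$. We bound this term by \eqref{eq:HW}.

Given $z''$, the second term is a centered Gaussian variable with variance at most
\[
4\lambda\sum_ih_i^2(z_i'')^2/w_i\le4\alpha\lambda U(h).
\]
With probability at least $1-2e^{-H}$, its absolute value is at most $\sqrt{8\alpha\lambda HU(h)}\le2\alpha\lambda H+U(h)$.

The third term is at most $U(h)+2\ip{|h|}w/\lambda$ in absolute value. Altogether, with probability at least $1-4e^{-H}$,
\begin{equation}\label{eq:fixed}
|\ip h\zeta|\le C\big(\sqrt H\|h\|_2+\alpha\lambda H\big)+2U(h)+\frac2\lambda\ip{|h|}w .
\end{equation}

\emph{Step 5: level sets and the choice of $\lambda$.} Put $t'=t+\log\{5(D+1)^2\}$ and $H=\log|\cT|+t'$. For $g\in\cT$, let $r$ be the least of the numbers $2^jr_0$, $0\le j\le D$, that is at least $\|g\|_2$. It exists because $\|g\|_2\le\sqrt n$, and it satisfies $r\le2\|g\|_2+r_0$.

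Write $g=\sum_{k=0}^Dh^{(k)}$ as follows. For $k<D$, the vector $h^{(k)}$ keeps the coordinates with $2^{-k-1}w_i<|g_i|\le2^{-k}w_i$. The vector $h^{(D)}$ keeps those with $|g_i|\le2^{-D}w_i$. Every coordinate is covered, since $|g_i|\le1\le w_i$.

Fix $k$, and let $h=h^{(k)}$ and $\alpha=2^{-k}$. Then
\[
|h|\le\alpha w,\qquad\|h\|_2\le r,\qquad\alpha\ip{|h|}w\le2r^2 .
\]
For $k<D$, the last bound holds because $\alpha w_i<2|h_i|$ on the support of $h$. For $k=D$, it holds because $\alpha\|w\|_2\le2r_0$. Choose $\lambda=r\sqrt{D/H}/\alpha$. Then
\[
\alpha\lambda H=r\sqrt{DH},\qquad\frac D\lambda\ip{|h|}w\le2r\sqrt{DH},\qquad\frac{r_0}\lambda\le\sqrt H .
\]
So \eqref{eq:U} and \eqref{eq:fixed} give $|\ip{h^{(k)}}\zeta|\le Cr(\sqrt{DH}+t')$.

We need \eqref{eq:fixed} for $(D+1)|\cT|$ deterministic pairs $(h,\lambda)$. We need \eqref{eq:U} only once for each value of $\lambda$, and there are at most $(D+1)^2$ such values. The total failure probability is at most
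\[
4(D+1)|\cT|e^{-H}+(D+1)^2e^{-t'}\le e^{-t}.
\]
Finally, $t'\le CDt$, so $\sqrt{DH}+t'\le CD(\sqrt{\log|\cT|}+t)$. Summing over the $D+1$ values of $k$ and dividing by $n$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}

For each $k\ge1$, fix a $2^{-k}$-net of $\cT$ with at most $e^{H_k}$ points. For $g\in\cT$, take a nearest net point and apply $a\mapsto\operatorname{sign}(a)(|a|-2^{-k})_+$ to its coordinates. Call the result $\pi_kg$, and put $\pi_0g=0$. Each coordinate $(\pi_kg)_i$ lies between $0$ and $g_i$, and is within $2^{1-k}$ of $g_i$.

The links $\Delta_k=\pi_kg-\pi_{k-1}g$ therefore satisfy
\[
g=\sum_{k\ge1}\Delta_k,\qquad|\Delta_k|\le|g|,\qquad\|\Delta_k\|_\infty\le2^{2-k}.
\]
As $g$ varies, $\Delta_k$ takes at most $e^{2H_k}$ values. Apply Theorem~\ref{thm:max} to them with $a=2^{2-k}$, $D=1+(J-k)_+$, and $t+k$ in place of $t$. The failure probabilities sum to less than $e^{-t}$.

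The factor $D^2(\|\Delta_k\|_n+2^{-D}a)$ is at most $(J-k+1)^2(\|g\|_n+2^{1-J})$ for $k\le J$. It is at most $8\cdot2^{J-k}2^{-J}$ for $k>J$. Summing over $k$ proves the lemma, since
\[
\sum_{k=1}^J(J-k+1)^2(t+k)+\sum_{k>J}2^{J-k}(t+k)\le C(J+1)^4t .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:approx}}

We use the fixed-depth case of \cite[Theorem 3.1]{Nagler}. For $\beta>0$ and $p\in\mathbb N$, there are constants $A',C'$ with the following property. For every $N\ge2$, each function in the unit $\beta$-H\"older ball on $[0,1]^p$ is within $C'(N^2\log N)^{-\beta/p}$, uniformly, of a ReLU network of width $A'N$ and depth $A'$ with parameters bounded by $1$.

The composition defining $f$ has a bounded number of components, and their arguments lie in $[-C_0,C_0]$. After an affine rescaling, approximate each component on its cube $[-C_0,C_0]^p$ by the cited theorem. Truncate each output at level $C_0$, using one more layer. Every error is $O((N^2\log N)^{-\gamma})$.

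The components are Lipschitz because $\beta\ge1$. By induction on $l$, the composed network has an error of the same order. It has width $O(N)$, bounded depth and bounded parameters. Depths are equalized, or raised to $L$, using $a=a_+-(-a)_+$. Replacing $N$ by a constant fraction of itself and taking $N_0$ large completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:class}}

\emph{Approximation.} Fix a set $\cJ$ of $s$ coordinates containing those used by $f^*$. If a function is within $\delta$ of $f^*$, it remains so after clipping to $[b\vee\delta,1]$, because $b\vee\delta\le f^*+\delta$ and $f^*\le1$. For $\Ffc_\delta$ the claim now follows from Lemma~\ref{lem:approx}.

For $\Fmr_\delta$, choose $\tilde g_j\in\cG_{N(2^{-j})}$ within $2^{-j}$ of $f^*$. Put $g_0=\tilde g_0$ and $g_j=\tilde g_j-\tilde g_{j-1}$. Then $g_j\in\cG_{2N(2^{-j})}$ and $|g_j|\le3\cdot2^{-j}$ on $[0,1]^s$. The truncations are inactive, so the sum of the branches is $\tilde g_{J_\delta}$, which is within $\delta$ of $f^*$.

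\emph{Entropy.} A network in $\cG_N$ has $O(N^2)$ parameters. The map from parameters to functions on $[0,1]^s$ is $N^{O(1)}$-Lipschitz in the supremum norms, by induction over the layers. Discretizing the parameters gives
\[
\log\cN(\eta,\cG_N)\lesssim N^2\log(N/\eta),\qquad0<\eta\le1 .
\]
Clipping and truncation are $1$-Lipschitz, and there are at most $d^s$ sets $\cJ$. With \eqref{eq:width}, this proves \eqref{eq:entfc}.

For \eqref{eq:entmr}, discard the branches with $j>k+3$. This changes the function by at most $3\cdot2^{-k-3}$. Cover each remaining branch to accuracy $2^{-k-1}/(k+4)$, so that the total error is below $2^{-k}$. By \eqref{eq:width}, branch $j$ contributes entropy $O(k2^{j/\gamma}/(j+1))$. With $k'=(k+3)\wedge J_\delta$,
\[
\sum_{j=0}^{k'}\frac{k\,2^{j/\gamma}}{j+1}\lesssim\frac{k\,2^{k'/\gamma}}{k'+1}\lesssim2^{(k\wedge J_\delta)/\gamma}\{1+(k-J_\delta)_+\}.
\]
Adding $s\log d$ for the choice of $\cJ$ completes the proof.\qed

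\end{document}
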